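# How few core variables can explain the principal components of log-concave data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blinding procedure of Gimenez and Giussani keeps $d$ variables and replaces the others by their conditional expectations. We determine, up to a universal constant, how small its loss can be when the data have a log-concave density. The loss is the fraction of the variance of a principal component left unexplained, averaged over the first $q>d$ components. With linear regression it is at least $1-d/q$. We prove that with arbitrary regression functions it is at least $c(1-d/q)^2$, for every subset, covariance matrix and dimension. If the regression residual is independent of the kept variables, the bound holds with $c=1$. An example has loss at most $\frac98(1-d/q)^2$, and exactly $(1-d/q)^2$ when $q-d$ divides $q$. The proof also bounds the volumes of the projections of isotropic convex bodies in every codimension.

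## 1 Introduction

A principal component usually involves all the observed variables, which makes it hard to interpret. One remedy is to look for a few variables from which the leading components can be reconstructed. This article asks how few they can be.

McCabe (1984) studied reconstruction by linear regression. In that setting, explaining on average a fraction $1-\epsilon$ of the variance of $q$ components takes at least $(1-\epsilon)q$ variables.

Gimenez and Giussani (2013), following the blinding idea of Fraiman, Justel and Svarc (2008), used nonparametric regression instead, and proved that their optimal subset can be estimated consistently. Nonparametric regression has no general limit of this kind: if all the variables are close to functions of the first, that variable explains any number of components. We study the question for log-concave densities, a standard nonparametric class which includes Gaussian laws, products of exponential laws and uniform laws on convex bodies.

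Hall and Li (1993) and Steinberger and Leeb (2018) showed that regression on *most* low-dimensional projections is nearly linear. Their results do not cover a subset selected for its good fit.

The slicing theorem of Klartag and Lehec (2025) does cover every subset. Together with the chain rule for entropy, it bounds the loss below by $\eta e^{-C/\eta}$, where $\eta=1-d/q$. The sharp entropy bound of OpenAI (2026a) improves only the constant in this argument.

We show that the correct order is $\eta^2$. Linear regression can save a fraction $\epsilon$ of the $q$ variables. Under log-concavity, nonparametric regression can save a fraction of order $\sqrt\epsilon$, and no more. Our bounds concern the variance of the components that is retained. Gimenez and Giussani choose their subset by the angles between loading vectors, and Example 2 shows that those angles admit no such bound.

The proof draws on several sources. Proposition A uses the moment-map calculus of Klartag (2014), Chen and Klartag (2026) and Letwin (2026). It extends the varentropy inequality (see Fradelizi, Madiman and Wang, 2016). As we recall it, an estimate of the type (A.4), for even measures, is the key step in the proof of the logarithmic Brunn–Minkowski conjecture by OpenAI (2026b). We have not been able to compare the texts, so we claim no priority for Proposition A and prove it in full.

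Proposition B uses the stochastic localization of Eldan (2013), controlled by third moments as in Bizeul, Klartag and Lehec (2026). The new step is to duplicate the discarded variables and localize only the difference between the two copies.

Section 2 states the results. Section 3 gives the two examples, and Section 4 applies the bound to convex bodies. The Appendix contains the proofs.

## 2 The loss of blinding: Definitions and properties

### 2.1 Population version

Let $X$ be a random vector in $\mathbb R^p$ with covariance matrix $\Sigma$, eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\alpha_1,\dots,\alpha_p$. Fix $I\subset\{1,\dots,p\}$ of cardinality $d$, with $1\le d<p$, and put $m=p-d$. Write $Y=X[I]\in\mathbb R^d$ for the kept variables and $Z\in\mathbb R^m$ for the others. The blinded vector is $X^I=\mathbb E(X\mid Y)$.

The **local loss** of the $k$-th component and the **global loss** of the first $q$ components are
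$$
\ell_k(I)=\frac{\mathbb E\big[(\alpha_k'(X-X^I))^2\big]}{\lambda_k},
\qquad
\bar\ell_q(I)=\frac1q\sum_{k=1}^q\ell_k(I).
$$

**Assumption L1.** $X$ has a log-concave density $\rho(y,z)$. We take $\rho$ to vanish outside the interior of its support.

The residual covariance matrices of linear and of nonparametric regression are
$$
S=\Sigma_{ZZ}-\Sigma_{ZY}\Sigma_{YY}^{-1}\Sigma_{YZ},
\qquad
R=\mathbb E\operatorname{Cov}(Z\mid Y).
$$
Under L1 we have $0\prec R\preceq S$. Let $r_1\le\dots\le r_m$ be the eigenvalues of $S^{-1}R$. A small $r_k$ means that nonparametric regression improves greatly on linear regression in $k$ independent directions.

**Theorem 2.1.** *There are universal constants $c,C>0$ such that, under L1, the following hold for every $I$.*

*(a)* $\displaystyle\int_{\mathbb R^d}\sup_z\rho(y,z)\,dy\le\Big(\frac{Cp}{m}\Big)^{m/2}(\det S)^{-1/2}$.

*(b)* $\displaystyle r_k\ge\frac{ck}{d+k}$ *for* $1\le k\le m$.

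*(c)* $\displaystyle\bar\ell_q(I)\ge c\Big(1-\frac dq\Big)^2$ *for* $d<q\le p$.

For regression with an independent error we obtain the exact constant.

**Assumption L2.** The residual $Z-\mathbb E(Z\mid Y)$ is independent of $Y$.

**Theorem 2.2.** *Under L1 and L2,*
$$
\sum_{k=1}^m\frac1{r_k}\le p
\qquad\text{and}\qquad
\bar\ell_q(I)\ge\Big(1-\frac dq\Big)^2\quad\text{for } d<q\le p .
$$

Both theorems are proved in the Appendix.

**Remark.** Under L1, a global loss of at most $\epsilon$ requires $d\ge(1-\sqrt{\epsilon/c})\,q$. If L2 also holds, it requires $d\ge(1-\sqrt\epsilon)\,q$.

### 2.2 Empirical version

Suppose that a subset $\hat I$ of cardinality $d<q$ and functions $\hat f_1,\dots,\hat f_q$ are computed from a sample by any method. Let $X$ be a new observation, independent of the sample, satisfying L1. Conditional expectation minimizes squared error, so Theorem 2.1 gives
$$
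\frac1q\sum_{k=1}^q\frac1{\lambda_k}\,
\mathbb E\Big[\big(\alpha_k'X-\hat f_k(X[\hat I])\big)^2\,\Big|\,\text{sample}\Big]
\ge c\Big(1-\frac dq\Big)^2 .
$$
The bound therefore holds for every sample size, smoother and search algorithm.

## 3 Some examples

### 3.1 Example 1

This example shows that the bounds are sharp. Let $1\le d<q\le p$ and $k=q-d$. Divide $q$ independent standard exponential variables into $k$ groups, whose sizes $n_1,\dots,n_k$ differ by at most one.

In group $j$, make an orthogonal change of variables to $n_j-1$ contrasts and the sum divided by $\sqrt{n_j}$. List the $d$ contrasts first, then the $k$ normalized sums, then $p-q$ further independent standard normal variables. Multiply the $i$-th variable by $\sqrt{\lambda_i}$, where $\lambda_1>\dots>\lambda_p>0$. The resulting vector satisfies L1, with $\Sigma=\operatorname{diag}(\lambda_i)$. Take $I=\{1,\dots,d\}$.

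The minimum of group $j$ is exponential with rate $n_j$, and is independent of the differences within the group. The normalized sum is $\sqrt{n_j}$ times this minimum plus a function of the contrasts. Hence L2 holds, and the normalized sum has residual variance $1/n_j$.

The eigenvalues of $S^{-1}R$ are thus $1/n_1,\dots,1/n_k$, together with $p-q$ ones. Since $\max n_j\le2\min n_j$, Kantorovich's inequality gives
$$
\bar\ell_q(I)=\frac1q\sum_{j=1}^k\frac1{n_j}\le\frac98\Big(1-\frac dq\Big)^2 .
$$
The loss equals $(1-d/q)^2$ when $k$ divides $q$. Moreover,
$$
\sum_{j=1}^m\frac1{r_j}=p,\qquad r_k=\frac1{\lfloor q/k\rfloor}\le\frac{2k}{d+k}.
$$
When $q=p$ and $m$ divides $p$, the integral in Theorem 2.1(a) equals $(p/m)^{m/2}(\det S)^{-1/2}$.

### 3.2 Example 2

This example shows why we measure retained variance rather than angles. Let $X[1]$ be standard normal. Choose smooth compactly supported functions $\psi_2,\dots,\psi_p$ which, under the standard normal law, are orthonormal and orthogonal to the affine functions. Let $W_2,\dots,W_p$ be standard logistic variables, independent of each other and of $X[1]$. Put
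$$
X[j]=2^{-j}\big(t\,\psi_j(X[1])+W_j\big),\qquad j=2,\dots,p,
$$
where $0<t\le1$ and $t\sum_j\|\psi_j''\|_\infty\le1$.

The logistic density is $e^{-\phi}$, with $\phi$ convex and $|\phi'|\le1$. Up to a constant, the negative log-density of $X$ is
$$
x_1^2/2+\sum_j\phi\big(2^jx_j-t\psi_j(x_1)\big).
$$
Its Hessian is a positive semidefinite matrix plus $(1-t\sum_j\phi'\psi_j'')\,e_1e_1'$, so L1 holds.

For $I=\{1\}$, the covariance matrices of $X$ and $X^I$ are both diagonal, with strictly decreasing positive entries. Both vectors therefore satisfy Assumption H1 of Gimenez and Giussani, and all $p$ angles between original and blinded loadings are zero. Nevertheless, $\ell_k(I)>3/4$ for every $k\ge2$.

## 4 A geometric example

Let $K\subset\mathbb R^p$ be a convex body whose uniform distribution has identity covariance. Let $E$ be a subspace of dimension $m$, with $1\le m<p$. After a rotation, Theorem 2.1(a) gives
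$$
\operatorname{vol}_{p-m}(P_{E^\perp}K)\le\Big(\frac{Cp}{m}\Big)^{m/2}\operatorname{vol}_p(K).
$$
The inequality of Rogers and Shephard (1958), combined with the fact that $K$ contains a unit ball, gives the larger factor $(Cp^2/m)^{m/2}$.

The order is attained by the cube $[-\sqrt3,\sqrt3]^p$ when $m$ divides $p$. Write the cube as a product of $m$ cubes of equal dimension, and project each along its main diagonal. The ratio of the volumes is $(p/(12m))^{m/2}$.

## 5 Conclusions

For log-concave data, the smallest loss with which $d$ variables can explain $q>d$ principal components has order $(1-d/q)^2$. Up to a constant, passing from linear to nonparametric regression squares the smallest attainable loss.

The constant is exact when the residual is independent of the kept variables. In the general case our constant $c$ is very small, and we have not tried to optimize it. We do not know whether Theorem 2.2 remains true without L2.

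## Appendix: Proofs of Theorems 2.1 and 2.2

A probability density $e^{-V}$ on $\mathbb R^n$ is called *regular* if $V$ is smooth and $a\,\mathrm{Id}\preceq V''\preceq a_1\mathrm{Id}$ for some $a,a_1>0$. Here $V''$ is the Hessian. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm.

We use the Prékopa–Leindler inequality, the preservation of log-concavity by linear images and convolution, and the Brascamp–Lieb bound $\operatorname{Cov}\preceq a^{-1}\mathrm{Id}$ for regular densities. We also use the following four results.

**(F1)** For a centered regular measure $\mu$, there is a smooth convex function $\varphi$ on $\mathbb R^n$ such that $\nabla\varphi$ is a diffeomorphism carrying $e^{-\varphi(\xi)}d\xi$ to $\mu$, and $0\prec\varphi''\preceq a^{-1}\mathrm{Id}$. Existence is due to Cordero-Erausquin and Klartag (2015), and the Hessian bound is in Fathi (2019). Smoothness follows from Caffarelli's regularity theory, in the form given by Cordero-Erausquin and Figalli (2019).

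**(F2)** On a complete Riemannian manifold with a smooth positive weight, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973).

**(F3)** If $\eta$ is log-concave with mean zero and identity covariance, then $\|\mathbb E[(v\cdot\eta)\eta\eta']\|^2\le8|v|^2$ for every $v$ (Letwin, 2026; see also Bizeul, 2026). Equivalently, the matrices $T_k=\mathbb E[\eta_k\eta\eta']$ satisfy $\sum_kT_k^2\preceq8\,\mathrm{Id}$.

**(F4)** There is a universal $L_0$ such that every log-concave density $f$ on $\mathbb R^m$ satisfies $(\sup f)(\det\operatorname{Cov}f)^{1/2}\le L_0^m$. This is the slicing theorem (Klartag and Lehec, 2025).

We begin with two propositions.

**Proposition A.** *Let $\mu=e^{-V}dx$ be regular on $\mathbb R^n$. Let $F_1,\dots,F_k$ be smooth functions such that, at every point,*
$$
\sum_jF_j''(V'')^{-1}F_j''\preceq V'' .
$$
*Put $b_j=\mathbb E_\mu\nabla F_j$. Then $\sum_j\operatorname{Var}_\mu(F_j-b_j\cdot x)\le n$.*

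For a single function, the hypothesis says that $-V''\preceq F''\preceq V''$.

**Proof.** We may assume that $\mu$ is centered. Expectations are taken under $\mu$, we write $\partial_i=\partial/\partial x_i$, and repeated indices are summed.

*Step 1: Identities.* Use (F1) to write $x=\nabla\varphi(\xi)$, and put $\tau(x)=\varphi''(\xi)$. Then $\partial/\partial\xi_i=\tau_{ia}\partial_a$. The tensor $C_{ijk}=\tau_{ka}\partial_a\tau_{ij}$ is the third derivative of $\varphi$, so it is symmetric.

For a vector field $w$, put $\delta w=\partial_iw_i-V_iw_i$. Then $\mathbb E[f\,\delta w]=-\mathbb E[w\cdot\nabla f]$ whenever $f$ or $w$ has compact support. Integration by parts in $\xi$ gives $\delta(\tau_{\cdot j})=-x_j$. Define
$$
Lf=\delta(\tau\nabla f)=\tau_{ab}\,\partial_a\partial_bf-x\cdot\nabla f .
$$
The relation $\partial_a\delta w=\delta(\partial_aw)-V_{ab}w_b$ gives, for compactly supported fields,
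$$
\mathbb E[\delta w\,\delta\tilde w]=\mathbb E\big[V_{ab}w_a\tilde w_b+\partial_bw_a\,\partial_a\tilde w_b\big].\tag{A.1}
$$
Apply the same relation to $w=\tau_{\cdot j}$, multiply by $\tau_{ia}$, and use the symmetry of $C$. The result is
$$
\tau V''\tau=L\tau+\tau-Q,\qquad Q_{ij}=\partial_b\tau_{ia}\,\partial_a\tau_{bj}.\tag{A.2}
$$

For $v\in C_c^\infty$, let $w=\tau\nabla v=\nabla_\xi v$ and $J_{jk}=\partial_kw_j$. Then $J=(\nabla_\xi^2v)\tau^{-1}$, and (A.1) yields
$$
\mathcal N(v):=\mathbb E\big\|\tau^{-1/2}(\nabla^2_\xi v)\tau^{-1/2}\big\|^2=\mathbb E\operatorname{tr}J^2\le\mathbb E(Lv)^2.\tag{A.3}
$$

*Step 2: An estimate for test functions.* Let $u\in C_c^\infty$, and put
$$
H=u'',\qquad B=\tau H\tau,\qquad v=Lu+u,
$$
with $w$ and $J$ as above. Differentiation gives
$$
\delta(B_{\cdot j})=\tau_{jb}\big(\tau_{ia}u_{iab}-x_aH_{ab}\big)+C_{abj}H_{ab}=w_j .
$$
We claim that
$$
\mathcal A:=\mathbb E\operatorname{tr}(V''B\tau^{-1}B)\le\mathcal N(v).\tag{A.4}
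$$

The matrix $J+\tau H$ is a symmetric matrix times $\tau^{-1}$, so its square has nonnegative trace. Hence
$$
\mathcal N(v)\ge-2\,\mathbb E\operatorname{tr}(J\tau H)-\mathbb E\operatorname{tr}(\tau H\tau H).
$$
Integration by parts and (A.1) give
$$
-\mathbb E\operatorname{tr}(J\tau H)
=\mathbb E\big[\delta(B_{\cdot j})\,\delta((\tau H)_{\cdot j})\big]
=\mathcal A+\mathbb E\big[\partial_kB_{ij}\,\partial_i(\tau H)_{kj}\big].
$$
Since $\mathcal A=\mathbb E\operatorname{tr}(\tau V''\tau\,H\tau H)$, identity (A.2) gives
$$
\mathcal A=\mathbb E\big[\operatorname{tr}(\tau H\tau H)-\operator{tr}(QH\tau H)-C_{ijk}\,\partial_k(H\tau H)_{ij}\big].
$$
The last three displays imply $\mathcal N(v)\ge\mathcal A+\mathbb E\mathcal P$, where
$$
\mathcal P=2\,\partial_kB_{ij}\,\partial_i(\tau H)_{kj}-\operatorname{tr}(QH\tau H)-C_{ijk}\,\partial_k(H\tau H)_{ij}.
$$

The scalar $\mathcal P$ is invariant under linear changes of coordinates, because $\tau,B,C,Q$ are contravariant and $H,\partial$ are covariant. At a given point we may therefore assume that $\tau=\mathrm{Id}$ and $H=\operatorname{diag}(h_i)$. At that point, with no summation,
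$$
\begin{aligned}
\partial_kB_{ij}&=u_{ijk}+(h_i+h_j)C_{ijk},\\
\partial_i(\tau H)_{kj}&=u_{ijk}+h_jC_{ijk},\\
\partial_k(H\tau H)_{ij}&=(h_i+h_j)u_{ijk}+h_ih_jC_{ijk}.
\end{aligned}
$$
Also $\operatorname{tr}(QH\tau H)=\sum_{i,j,k}h_j^2C_{ijk}^2$. Consequently,
$$
\mathcal P=\sum_{i,j,k}\Big(2u_{ijk}^2+(h_i+3h_j)u_{ijk}C_{ijk}+(h_ih_j+h_j^2)C_{ijk}^2\Big).
$$
Averaging over the permutations of $(i,j,k)$ turns this into
$$
\sum_{i,j,k}\Big[2\Big(u_{ijk}+\frac{h_i+h_j+h_k}{3}C_{ijk}\Big)^2
+\frac{(h_i-h_j)^2+(h_j-h_k)^2+(h_k-h_i)^2}{18}\,C_{ijk}^2\Big]\ge0 .
$$
This proves (A.4).

For any smooth $F$, two integrations by parts give
$$
\mathbb E[F\,Lv]=\mathbb E\operatorname{tr}(F''B).\tag{A.5}
$$
Put $\mathcal E(F)=\mathbb E\operatorname{tr}\big(\tau F''(V'')^{-1}F''\big)$. Apply Cauchy–Schwarz to the matrices $(V'')^{-1/2}F''\tau^{1/2}$ and $\tau^{-1/2}B(V'')^{1/2}$. With (A.4), we obtain
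$$
\big(\mathbb E[F\,Lv]\big)^2\le\mathcal E(F)\,\mathcal N(v)\qquad\text{for all }v\in(1+L)C_c^\infty.\tag{A.6}
$$

*Step 3: Extension.* The metric $\tau^{-1}\succeq a\,\mathrm{Id}$ is complete, and $L$ is its Laplacian with respect to $\mu$. By (F2), $L$ and its square are essentially self-adjoint on $C_c^\infty$. We also write $L\le0$ for the closure. Its domain $\mathcal D$ consists of all $f\in L^2(\mu)$ with $Lf\in L^2(\mu)$ in the sense of distributions. Inequality (A.3) extends to $\mathcal D$ by closure, so $\mathcal N$ is continuous in the graph norm.

The kernel of $L$ consists of the constants. The kernel of $1+L$ consists of the linear functions. To see the latter, take $F=u$ in (A.5), which gives
$$
\mathbb E\operatorname{tr}(\tau u''\tau u'')=\mathbb E[Lu\,(Lu+u)].
$$
If $Lf=-f$, approximating $f$ in the graph norm shows that $f''=0$. Moreover, $f$ has mean zero.

By (F2), $(1-L)(1+L)C_c^\infty$ is therefore dense in the orthogonal complement of the linear functions. If $v\in\mathcal D$ lies in this complement, so does $(1-L)v$. Hence $v$ is a graph-norm limit of elements of $(1+L)C_c^\infty$. So (A.6) holds for every such $v$ and every $F$ with bounded Hessian.

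Each $\xi_j$ is square integrable, and $L\xi_j=-V_j$. Thus $\xi_j\in\mathcal D$ and $\mathcal N(\xi_j)=0$. Self-adjointness gives $\mathbb E[x_i\xi_j]=\mathbb E[x_iV_j]=\delta_{ij}$. For any $v_0\in\mathcal D$, the function
$$
v=v_0-\mathbb E[xv_0]\cdot\xi
$$
is therefore orthogonal to the linear functions, and $\mathcal N(v)=\mathcal N(v_0)\le\mathbb E(Lv_0)^2$.

Let $\tilde F=F-(\mathbb E\nabla F)\cdot x$. Since $\mathbb E[\tilde F\,L\xi_j]=-\mathbb E\,\partial_j\tilde F=0$, inequality (A.6) gives
$$
\big(\mathbb E[\tilde F\,Lv_0]\big)^2\le\mathcal E(F)\,\mathbb E(Lv_0)^2 .
$$
The range of $L$ is dense among the functions of mean zero, so $\operatorname{Var}\tilde F\le\mathcal E(F)$.

Finally, the hypothesis makes each $F_j''$ bounded, and $V\in\mathcal D$. Hence
$$
\sum_j\mathcal E(F_j)\le\mathbb E\operatorname{tr}(\tau V'')=\mathbb E[LV+x\cdot\nabla V]=n.\qquad\square
$$

**Proposition B.** *Let $\rho=e^{-V}$ be regular on $\mathbb R^d\times\mathbb R^m$, with $p=d+m$. Let $\nu$ be the probability measure on the points $\zeta=(D,y,z)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^m$ with density*
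$$
\kappa^{-1}\sqrt{\rho(y,z+D)\,\rho(y,z-D)},
$$
*where $\kappa$ is the normalizing constant. Under $\nu$, let $\Gamma$ be the covariance of $D$, and let $\tilde S$ be the residual covariance of the linear regression of $z$ on $y$. Then*
$$
\operatorname{tr}(\Gamma^{-1}\tilde S)\le830\,p .
$$

**Proof.** Put
$$
U=\tfrac12V(y,z+D)+\tfrac12V(y,z-D),\qquad F=\tfrac12V(y,z+D)-\tfrac12V(y,z-D).
$$
The measure $\nu\propto e^{-U}$ is regular on $\mathbb R^{p+m}$. The functions $U\pm F$ are convex, and
$$
\nabla_zF=\nabla_DU.\tag{A.7}
$$

Given $y$, the vectors $z+D$ and $z-D$ are independent, with common density proportional to $e^{-V(y,\cdot)/2}$. Apply Proposition A to this density and its own potential, whose gradient has mean zero. It shows that $V(y,\cdot)/2$ has variance at most $m$. Hence $\nu(F^2)\le2m$.

*Step 1: Localization.* For $Q\succeq0$ and $\theta\in\mathbb R^m$, let $\nu_{Q,\theta}$ be the probability measure proportional to $e^{\theta\cdot D-D'QD/2}\,\nu$. Write $\nu_t=\nu_{Q_t,\theta_t}$. Let $\bar\zeta_t,A_t$ be the mean and covariance of $\zeta$ under $\nu_t$, and let $\bar D_t,\Gamma_t$ be those of $D$. Starting from $Q_0=0$ and $\theta_0=0$, solve
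$$
dQ_t=\Gamma_t^{-1}dt,\qquad d\theta_t=\Gamma_t^{-1}\bar D_t\,dt+\Gamma_t^{-1/2}dW_t ,
$$
where $W$ is a standard Brownian motion in $\mathbb R^m$. The coefficients are smooth, so there is a unique solution up to an explosion time.

Factor $A_t=\Lambda_t\Lambda_t'$, with $\Lambda_t$ block lower triangular and upper left block $\Gamma_t^{1/2}$. Put
$$
\eta=\Lambda_t^{-1}(\zeta-\bar\zeta_t),\qquad T_k=\nu_t(\eta_k\eta\eta').
$$
Let $P$ be the projection onto the first $m$ coordinates. Below, sums over $k$ run from $1$ to $m$, and we often omit the subscript $t$. By (F3), $\sum_kT_k^2\preceq8\,\mathrm{Id}$.

Itô's formula gives $d\nu_t(f)=\sum_k\nu_t(f\eta_k)\,dW_k$ for every $f$ of polynomial growth. In particular,
$$
\begin{aligned}
d\bar\zeta&=\Lambda\sum_ke_k\,dW_k,\\
dA&=\Lambda\Big(\sum_kT_k\,dW_k-P\,dt\Big)\Lambda',\\
d(A^{-1})&=(\Lambda')^{-1}\Big(-\sum_kT_k\,dW_k+\Big(P+\sum_kT_k^2\Big)dt\Big)\Lambda^{-1}.
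\end{aligned}\tag{A.8}
$$

The Brascamp–Lieb bound gives $A_t\preceq a^{-1}\mathrm{Id}$. By (A.8), both $\bar\zeta_t$ and $\log\operatorname{tr}A_t^{-1}$ have bounded drift and diffusion coefficients. Hence, on bounded time intervals, the suprema of $|\bar\zeta_t|$ and $\|A_t^{-1}\|$ have moments of all orders, and so do those of $\|Q_t\|$ and $|\theta_t|$. There is therefore no explosion, and the local martingales in Steps 2 and 3 are martingales.

Let $b_t=\nu_t(\nabla F)$. Proposition A, applied to $\nu_t$, gives $\operatorname{Var}_{\nu_t}(F-b_t\cdot\zeta)\le p+m$. The process $\nu_t(F^2)$ is a nonnegative local martingale, so
$$
\mathbb E[b_t'A_tb_t]\le2(p+m)+2\,\mathbb E\,\nu_t(F^2)\le2p+6m\le8p.\tag{A.9}
$$

*Step 2: An exact correlation.* By (A.7) and integration by parts, the $z$-block of $b_t$ is
$$
s_t=\nu_t(\nabla_DU)=\theta_t-Q_t\bar D_t .
$$
By symmetry, $\bar D_0=0$. We have
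$$
d\bar D_t=\Gamma_t^{1/2}dW_t,\qquad ds_t=(\mathrm{Id}-Q_t\Gamma_t)\Gamma_t^{-1/2}dW_t .
$$
The drift of $\Gamma_t$ is $-\Gamma_t$, so the drift of $Q_t\Gamma_t$ is $\mathrm{Id}-Q_t\Gamma_t$. Thus $\mathbb E(\mathrm{Id}-Q_t\Gamma_t)=e^{-t}\,\mathrm{Id}$. For every fixed $m\times m$ matrix $G$, it follows that
$$
\mathbb E[s_t\cdot G\bar D_t]=(1-e^{-t})\operatorname{tr}G.\tag{A.10}
$$

*Step 3: Growth bounds.* Define the linear map $\mathbf G(D,y,z)=(0,0,GD)$. Put $N=\Lambda^{-1}\mathbf G\Lambda$ and $u=\Lambda^{-1}\mathbf G\bar\zeta$, and set
$$
\chi=\|N\|^2=\operatorname{tr}(A^{-1}\mathbf GA\mathbf G'),\qquad
\psi=|u|^2=(\mathbf G\bar\zeta)'A^{-1}(\mathbf G\bar\zeta).
$$
By (A.8), the drift of $\chi$ is
$$
\|PN\|^2+\sum_k\|T_kN\|^2-\|NP\|^2-\sum_k\operatorname{tr}(T_kNT_kN')\le17\chi .
$$
Here we bounded the last sum in absolute value by $\frac12\sum_k(\|T_kN\|^2+\|NT_k\|^2)\le8\chi$. Similarly, the drift of $\psi$ is
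$$
|Pu|^2+\sum_k|T_ku-Ne_k|^2\le17\psi+2\chi .
$$
Since $\psi_0=0$, Gronwall's inequality gives
$$
\mathbb E\chi_t\le e^{17t}\chi_0,\qquad\mathbb E\psi_t\le2te^{17t}\chi_0 .
$$

Now $s_t\cdot G\bar D_t=b_t\cdot\mathbf G\bar\zeta_t$. By (A.9), (A.10) and Cauchy–Schwarz,
$$
(1-e^{-t})^2(\operatorname{tr}G)^2\le8p\cdot2te^{17t}\chi_0 .
$$
At $t=1/17$ we have $1-e^{-t}\ge1/18$, and so $(\operatorname{tr}G)^2\le830\,p\,\chi_0$.

Under $\nu$, the vector $D$ is uncorrelated with $(y,z)$, by symmetry. The $z$-block of $A_0^{-1}$ is therefore $\tilde S^{-1}$, and $\chi_0=\operatorname{tr}(\tilde S^{-1}G\Gamma G')$. The choice $G=\tilde S\Gamma^{-1}$ gives $\chi_0=\operatorname{tr}G=\operatorname{tr}(\Gamma^{-1}\tilde S)$, which completes the proof. $\square$

**Proof of Theorem 2.1.**

*Part (a).* Put $M(y)=\sup_z\rho(y,z)$ and $\mathcal M=\int M(y)\,dy$, and let $\rho_Y$ be the density of $Y$. Assume first that $\rho$ is regular. We use the notation of Proposition B and compare $\mathcal M$ with $\Gamma$, and then $\tilde S$ with $S$.

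Let $J(y)=\big(\int\sqrt{\rho(y,z)}\,dz\big)^2$. A change of variables gives $\int J=2^m\kappa$. By log-concavity, for all $y,y_1,z_1$,
$$
\rho_Y\Big(\frac{y+y_1}2\Big)
=2^{-m}\int\rho\Big(\frac{y+y_1}2,\frac{z+z_1}2\Big)dz
\ge2^{-m}\sqrt{J(y)\,\rho(y_1,z_1)} .
$$
Take the supremum over $z_1$ and apply Prékopa–Leindler. This gives $\mathcal M\int J\le4^m$, that is, $\mathcal M\le2^m/\kappa$.

Under $\nu$, the density $e^{-\Phi}$ of $D$ is log-concave and equals $1/\kappa$ at zero. By (F4),
$$
\mathcal M^2\le(2L_0)^{2m}(\det\Gamma)^{-1}.\tag{A.11}
$$

Write $\mathsf H$ for differential entropy under $\nu$. Convexity gives $\Phi(D)\le\Phi(0)+D\cdot\nabla\Phi(D)$, so $\mathsf H(D)\le\log\kappa+m$. The density of $\nu$ is at most $\rho(y,z)/\kappa$, again by log-concavity. Its $(y,z)$-marginal $\tilde\rho$ therefore satisfies
$$
\mathrm{KL}(\tilde\rho\,\|\,\rho)\le\mathsf H(D\mid y,z)-\log\kappa\le m .
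$$

Choose a matrix $\beta$ such that $z-\beta y$ has covariance $\tilde S$ under $\tilde\rho$. Under $\rho$, this vector has covariance at least $S$. By (F4), its density under $\rho$ is at most $L_0^m(\det S)^{-1/2}$. The data processing inequality and the Gaussian upper bound for entropy give
$$
m\ge-\tfrac12\log\det(2\pi e\tilde S)-m\log L_0+\tfrac12\log\det S .
$$
Equivalently,
$$
\det S\le(2\pi e^3L_0^2)^m\det\tilde S.\tag{A.12}
$$

Proposition B and the arithmetic–geometric mean inequality give $\det(\Gamma^{-1}\tilde S)\le(830p/m)^m$. Together with (A.11) and (A.12), this yields
$$
\mathcal M^2\det S\le(Cp/m)^m,\qquad C=6640\,\pi e^3L_0^4 .
$$

For a general log-concave $\rho$, convolve with $N(0,\epsilon\,\mathrm{Id})$, multiply by $e^{-\epsilon|x|^2/2}$ and normalize. The resulting densities are regular. As $\epsilon\to0$, they converge to $\rho$ on the interior of its support, and their covariances converge to $\Sigma$. Fatou's lemma proves (a).

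*Part (b).* Use the concavity of $\log\det$, the Gaussian entropy bound and Jensen's inequality, in that order:
$$
\tfrac12\log\det(2\pi eR)
\ge\tfrac12\,\mathbb E\log\det\big(2\pi e\operatorname{Cov}(Z\mid Y)\big)
\ge-\mathbb E\log\frac{M(Y)}{\rho_Y(Y)}
\ge-\log\mathcal M .
$$
With $c=1/(2\pi eC)$, part (a) gives
$$
\det(S^{-1}R)\ge(cm/p)^m.\tag{A.13}
$$

After a linear transformation of $Z$, we may assume $S=\mathrm{Id}$ and $R=\operatorname{diag}(r_j)$. Apply (A.13) to the log-concave vector $(Y,Z_1,\dots,Z_k)$. It gives
$$
r_k\ge(r_1\cdots r_k)^{1/k}\ge\frac{ck}{d+k}.
$$

*Part (c).* The standardized components $\alpha_j'(X-\mathbb EX)/\sqrt{\lambda_j}$, for $j\le q$, are orthonormal random variables. Put $k=q-d$. Their span contains $k$ orthonormal variables that are uncorrelated with $Y$. Collect these in a vector $Z^*$.

The vector $(Y,Z^*)$ has a log-concave density on $\mathbb R^q$, and its linear residual covariance is $\mathrm{Id}$. Let $R^*=\mathbb E\operatorname{Cov}(Z^*\mid Y)$. The sum $\sum_{j\le q}\ell_j(I)$ is the trace of the nonnegative quadratic form $\mathbb E\operatorname{Var}(\,\cdot\mid Y)$ on the span of the standardized components. Hence
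$$
q\,\bar\ell_q(I)\ge\operatorname{tr}R^*.\tag{A.14}
$$
By (A.13), $\operatorname{tr}R^*\ge k(\det R^*)^{1/k}\ge ck^2/q$, which proves (c). $\square$

**Proof of Theorem 2.2.** Write $Z=g(Y)+\varepsilon$, where $\varepsilon$ is centered and independent of $Y$. Adding independent $N(0,\sigma^2\mathrm{Id})$ noise to $Z$ preserves L1 and L2, and adds $\sigma^2\mathrm{Id}$ to both $R$ and $S$. By letting $\sigma\to0$, we may assume that $\varepsilon$ has density $e^{-\phi}$, with $\phi$ smooth, convex and of bounded Hessian.

After a linear transformation of $Z$, we may also assume $R=\operatorname{Cov}\varepsilon=\mathrm{Id}$. The first assertion becomes $\operatorname{tr}S\le m+d$, which is
$$
\sum_{j=1}^m\min_{\beta\in\mathbb R^d}\operatorname{Var}\big(g_j(Y)-\beta\cdot Y\big)\le d.\tag{A.15}
$$

Let $e^{-V}$ be the density of $Y$, and let $\Omega$ be the interior of its support. The functions $V$ and $g$ are continuous on $\Omega$, and $V(y)+\phi(z-g(y))$ is convex on $\Omega\times\mathbb R^m$.

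Apply this convexity to two points of the form $(y,g(y)+w)$ with the same $w$, and use the tangent inequality for $\phi$ at $w$. It follows that
$$
y\mapsto V(y)-\nabla\phi(w)\cdot g(y)\quad\text{is convex for every }w\in\mathbb R^m.\tag{A.16}
$$

Suppose for the moment that $e^{-V}$ is regular and $g$ is smooth. At a fixed $y$, put
$$
K_j=(V'')^{-1/2}g_j''(V'')^{-1/2},\qquad
\Pi=\mathrm{Id}-\sum_j\partial_j\phi(\varepsilon)\,K_j .
$$
By (A.16), $\Pi\succeq0$. Integration by parts in $\varepsilon$ gives
$$
\mathbb E\,\Pi=\mathrm{Id},\qquad
\mathbb E[\varepsilon_j\Pi]=-K_j,\qquad
\mathbb E[\varepsilon_i\varepsilon_j\Pi]=\delta_{ij}\,\mathrm{Id}.
$$
Therefore
$$
0\preceq\mathbb E\Big[\Big(\mathrm{Id}+\sum_i\varepsilon_iK_i\Big)\Pi\Big(\mathrm{Id}+\sum_j\varepsilon_jK_j\Big)\Big]
=\mathrm{Id}-\sum_jK_j^2 .
$$
This is the hypothesis of Proposition A for $g_1,\dots,g_m$, so (A.15) follows in this case.

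To remove the regularity assumption, choose a smooth function $f$ whose Hessian lies between two positive multiples of $\mathrm{Id}$, and such that $K=\{f\le0\}$ is a convex body contained in $\Omega$. Such bodies exhaust $\Omega$. Let $\Psi=\vartheta(f)$, where $\vartheta$ is smooth and convex, vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$.

Take $\omega\in C_c^\infty(\Omega)$ equal to one on a neighbourhood of $K$. Let $V_\epsilon$ and $g_\epsilon$ be mollifications with a common nonnegative kernel of small radius $\epsilon$. Put
$$
\hat V=\omega V_\epsilon+\epsilon|y|^2+t\Psi,\qquad\hat g=\omega g_\epsilon .
$$

Mollification preserves (A.16), so the preceding pointwise argument verifies the hypothesis of Proposition A for $(\hat V,\hat g)$ on that neighbourhood of $K$. Outside it, $\Psi''$ is uniformly positive definite, and the other Hessians are bounded. For large $t$, the hypothesis therefore holds everywhere, and $e^{-\hat V}$ is regular after normalization.

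Thus (A.15) holds for $(\hat V,\hat g)$. Let $t\to\infty$, then $\epsilon\to0$, and finally $K\uparrow\Omega$. The first two moments of $(Y,g(Y))$ converge at each stage, which proves (A.15).

For the second assertion, the vector $(Y,Z^*)$ in (A.14) also satisfies L1 and L2. The first assertion gives $\operatorname{tr}\big((R^*)^{-1}\big)\le q$. By Cauchy–Schwarz, $\operatorname{tr}R^*\ge(q-d)^2/q$, and (A.14) completes the proof. $\square$

## References

Bizeul, P. (2026). Optimal MM* bounds for convex bodies. arXiv:2607.29458.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Chernoff, P. R. (1973). Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39.

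Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* 268.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.

Fraiman, R., Justel, A. and Svarc, M. (2008). Selection of variables for cluster analysis and classification rules. *J. Amer. Statist. Assoc.* 103.

Gimenez, Y. and Giussani, G. (2013). Searching for the core variables in principal components analysis. arXiv:1308.6626.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.

Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116.

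Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

McCabe, G. P. (1984). Principal variables. *Technometrics* 26.

OpenAI (2026a). A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, github.com/openai/math.

OpenAI (2026b). The logarithmic Brunn–Minkowski conjecture. Preprint (cited from memory).

Rogers, C. A. and Shephard, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* 33.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* 24.
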